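# Stability of Convex Receding-Horizon Potential Games without Local Controllability: Two Counterexamples and the Periodic Polyhedral Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erdin, Hall & Faulwasser (2026) derive practical asymptotic stability of time-varying receding-horizon potential games with linear dynamics, strongly convex quadratic potential and compact convex constraints. We ask how far their last assumption, local controllability, can be removed, and construct two games that satisfy all their other assumptions. The first is time-invariant and has two curved input constraints. From every interior initial state and for every sufficiently long horizon, its closed loop eventually stays a fixed distance from the optimal steady state. The second is polyhedral with an aperiodic input matrix, and its closed loop keeps returning to such a distance from every initial state. Conversely, for periodic data and polyhedral constraints we prove that the optimal periodic trajectory is practically stable if and only if every state can be steered to it asymptotically. In this class, the optimality, Slater-like and local controllability assumptions are all unnecessary.

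## 1 Introduction

In a receding-horizon game (RHG), agents repeatedly compute an equilibrium over a finite horizon and apply its first input (Hall et al. 2022). Without a potential, long horizons need not stabilise the closed loop (Salizzoni et al. 2026). With a strongly convex potential, the variational equilibrium solves an optimal control problem, and the theory of economic model predictive control (EMPC) applies.

The standard stability results for EMPC without terminal conditions have two ingredients (Grüne 2013; Grüne & Stieler 2014; Grüne & Pirkelmann 2020). The first is the turnpike property, obtained from strict dissipativity and reachability. The second is continuity of the value functions near the optimal trajectory, uniformly for long horizons, obtained from local controllability (Grüne, Pirkelmann & Stieler 2018). Erdin, Hall & Faulwasser (2026) use convexity to supply the dissipativity for constrained time-varying games. Local controllability remains an assumption, and it is restrictive when constraints are active along the optimal trajectory.

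One might expect convexity to make this assumption redundant as well. The closest counterexamples we know are those of Müller & Grüne (2016), in which the parity of the horizon makes a controller postpone optimal operation forever. They are non-convex, and they rely on a choice between the phases of a periodic orbit. For convex problems with a unique optimal trajectory, we know neither a counterexample nor a general stability theorem without local controllability.

This paper provides both. Table 1 summarises the results.

| | Polyhedral constraints | Curved input constraints |
|---|---|---|
| Constant or periodic data | stable (Theorem 3) | can fail (Theorem 1) |
| General time-varying data | can fail (Theorem 2) | can fail (Theorem 1) |

*Table 1. Practical stability when local controllability is dropped and the other assumptions are kept. Theorem 3 refers to the optimal periodic trajectory.*

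Section 2 recalls the setting. Section 3 constructs the two games, and Section 4 proves the stability theorem. Section 5 compares these results on an example, and Section 6 concludes.

## 2 Problem Statement and Preliminaries

The agents have decoupled linear dynamics, which we stack as
$$x_{t+1}=A_tx_t+B_tu_t .$$
A trajectory $z_t=(x_t,u_t)$ is *admissible* if it obeys these dynamics with $x_t\in\mathbb X$ and $u_t\in\mathbb U$. Both sets are compact and convex, and they may couple the agents. We call the game *polyhedral* if both are polytopes.

We consider games with the stage potential
$$p_t(x,u)=x^\top Q_tx+u^\top R_tu+q_tx+r_tu ,$$
where all data are bounded in $t$ and $Q_t,R_t\succeq\underline c I$ for some $\underline c>0$. The variational equilibrium with horizon $N$ is then the unique solution of
$$V_N(x,t):=\min\sum_{k=0}^{N-1}p_{t+k}(x_{k|t},u_{k|t}) \tag{$\mathscr P_N$}$$
over admissible trajectories with $x_{0|t}=x$ and $x_{N|t}\in\mathbb X$. We call these trajectories *plans*. The RHG applies the first input of the optimal plan.

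Erdin, Hall & Faulwasser (2026) impose the following further assumptions.

**Assumption 1 (Uniqueness).** The infinite-horizon problem has a unique optimal trajectory $z^*=(x^*,u^*)$, in the overtaking sense.

**Assumption 2 (Optimality condition).** Each $A_t$ is invertible. The state constraints are affine and the input constraints are twice differentiable. The trajectory $z^*$ satisfies the minimum principle with a non-zero cost multiplier, bounded costates and bounded state-constraint multipliers.

**Assumption 3 (Slater-like condition).** For each $t$, some $(x,u)$ satisfies all inequality constraints strictly and has $A_tx+B_tu=x^*_{t+1}$.

**Assumption 4 (Cheap reachability).** There is $E<\infty$ with $V_N(x,t)-\sum_{k=t}^{t+N-1}p_k(z_k^*)\le E$ for all $t$, $N$ and $x\in\mathbb X$.

**Assumption 5 (Local controllability).** For some $\tau$ and uniformly in $t$, each state near $x_t^*$ can be steered to each state near $x^*_{t+\tau}$. The deviations in state, input and cost tend to zero with those of the two endpoints.

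They obtain strict dissipativity and the turnpike property from Assumptions 1–4. Adding Assumption 5 gives $\mathbb P$-practical asymptotic stability, with $\mathbb P$ shrinking as $N\to\infty$. We use this property in the following form.

**Definition 1 (Practical stability).** The RHG is *practically stable* with respect to $x^*$ if $(\mathscr P_N)$ is always feasible on $\mathbb X$ and there are $\beta\in\mathcal{KL}$ and $\delta_N\to0$ such that
$$\|x_t-x_t^*\|\le\max\{\beta(\|x_{t_0}-x^*_{t_0}\|,t-t_0),\ \delta_N\}$$
along every closed loop with horizon $N$, for all $t\ge t_0$ and $x_{t_0}\in\mathbb X$.

The counterexamples below rule out this estimate even if $\beta$ may depend on $N$.

## 3 Potential Games without Practical Stability

### 3.1 A time-invariant game

The game $\mathcal G_1$ has three agents:
$$
\begin{aligned}
a^+&=c+g, & c^+&=a-h, &&\text{(agent 1)}\\
s^{1+}&=2s^2+b-d^1, & s^{2+}&=2s^1+b-d^2, &&\text{(agent 2)}\\
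y^+&=y/2+w. &&&&\text{(agent 3)}
\end{aligned}
$$
The superscripts on $s$ and $d$ are indices. The states satisfy $a,c,s^1,s^2\in[0,1]$ and $y\in[-2,2]$. The inputs satisfy $g,h\in[-2,2]$, $b,w\in[0,1]$, $d^1,d^2\in[0,3]$ and
$$g\le h,\qquad b^2\le(1+w)h,\qquad b^2\le 8(g+w). \tag{1}$$
The set $\mathbb U$ is convex because $b^2/(1+w)$ is convex for $w>-1$.

Put $m(x):=a+c+s^1+s^2$ and $\Phi(x):=m(x)-40s^1$. The stage potential is
$$p(x,u):=m(x)+6b+3w+\frac{\|x\|^2+\|u\|^2}{100}+\Phi(x^+)-\Phi(x). \tag{2}$$
It is a sum of three terms, each involving only one agent, and these terms are the agents' stage costs. By (2), the game is strictly dissipative at the origin with the linear storage function $\Phi$.

One can read $a+c$ as a catalyst that can be kept or discarded but never replenished. Agent 2 uses it to produce a seed $b$, which then doubles at every step while alternating between two stocks. Only one stock is rewarded at the end of the horizon. The effort $w$ of agent 3 increases the yield of the catalyst.

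**Lemma 1.** *The game $\mathcal G_1$ satisfies Assumptions 1–4 with $z^*\equiv0$.*

**Proof.** See Appendix A. ∎

**Theorem 1.** *Let $N\ge2$, and let the initial state of $\mathcal G_1$ satisfy $c\ge4^{1-N}$ and $s^1,s^2\ge2^{-N}$. Then the closed loop satisfies*
$$w_t=1\quad(t\ge2),\qquad y_t\ge1\quad(t\ge4).$$
*In particular, this holds from every interior point of $\mathbb X$ for all sufficiently large $N$, and $\mathcal G_1$ is not practically stable.*

The long-run average potential of this closed loop is at least $3$, whereas the optimal average is $0$.

To prepare the proof, we index plans by $k=0,\dots,N$. Define the *useful stock* $e_k$ as $s^1_k$ if $N-k$ is even and as $s^2_k$ otherwise, and let $o_k$ be the other stock. When the horizon moves by one step, the two exchange roles. Hence $o_1$ of the current plan is $e_0$ of the next plan. This use of parity follows the idea of Müller & Grüne (2016).

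Given its initial state, a plan is determined by
$$\zeta:=\big((a_k,c_k,e_k,o_k)_{k=1}^N,\ (b_k,w_k)_{k=0}^{N-1}\big).$$
It is admissible exactly when all entries of $\zeta$ lie in $[0,1]$,
$$e_{k+1}\le2e_k+b_k,\qquad o_{k+1}\le 2o_k+b_k,$$
and (1) holds with $g_k=a_{k+1}-c_k$ and $h_k=a_k-c_{k+1}$. Up to a constant, the objective is $L+S$, where
$$L(\zeta):=\sum_{k=1}^N(a_k+c_k+e_k+o_k)+\sum_{k=0}^{N-1}(6b_k+3w_k)-40e_N$$
and $S$ is the sum of the quadratic terms in (2).

All states and inputs are bounded by $3$ in modulus. A unit change in one entry of $\zeta$ changes the state-input trajectory by at most $4$ in the $\ell^1$ norm. Therefore, for plans with the same initial state,
$$|S(\zeta)-S(\zeta')|\le\tfrac{24}{100}\|\zeta-\zeta'\|_1\le\tfrac14\|\zeta-\zeta'\|_1. \tag{3}$$
This lets us treat $S$ as a small perturbation of a linear objective, in the spirit of Mangasarian & Meyer (1979).

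The next lemma shows that abundant catalyst is discarded. We write $\varepsilon:=2^{1-N}$.

**Lemma 2.** *Let $N\ge2$ and $\bar b:=\max\{\varepsilon-2e_0,0\}$. If $\bar b^2\le a_0$ and $c_0+\bar b^2/8\le1$, then the optimal plan has $a_1=c_0+\bar b^2/8$ and $c_1=o_1=0$.*

**Proof.** Let $\bar\zeta$ have the entries $\bar b_0=\bar b$, $\bar a_1=c_0+\bar b^2/8$ and $\bar e_k=2^{k-N}$ for $1\le k\le N$, with all others zero. It is admissible by the hypotheses.

For any admissible $\zeta$, define the non-negative numbers
$$d_k:=2e_k+b_k-e_{k+1}\quad(1\le k<N),\qquad d_N:=1-e_N,$$
and put $\Sigma_d:=\sum_{k=1}^{N-1}d_k$ and $\Sigma_b:=\sum_{k=1}^{N-1}b_k$. Backward recursion gives
$$e_k-\bar e_k=-2^{k-N}d_N+\sum_{j=k}^{N-1}2^{k-j-1}(d_j-b_j). \tag{4}$$
Since $\sum_{k=1}^j2^{k-j-1}\in[\frac12,1]$, summation yields
$$\sum_{k=1}^N(e_k-\bar e_k)\ge-2d_N+\tfrac12\Sigma_d-\Sigma_b,\qquad \sum_{k=1}^N|e_k-\bar e_k|\le2d_N+\Sigma_d+\Sigma_b .$$

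Let $\Delta:=\max\{\bar b-b_0,0\}$. From $b_0\ge\max\{e_1-2e_0,0\}$ and (4) we get $\Delta\le d_N+\frac12\Sigma_b$. The last constraint in (1) gives $a_1-\bar a_1\ge-\Delta/4-w_0$. Consequently,
$$6(b_0-\bar b)\ge|b_0-\bar b|-7\Delta,\qquad a_1-\bar a_1\ge|a_1-\bar a_1|-\Delta-2w_0 .$$

Collect the remaining deviations in
$$\Omega:=|b_0-\bar b|+|a_1-\bar a_1|+\sum_{k\ge2}a_k+\sum_{k\ge1}(c_k+o_k)+\sum_{k\ge0}w_k .$$
Adding the estimates, we obtain
$$
\begin{aligned}
L(\zeta)-L(\bar\zeta)&\ge38d_N+\tfrac12\Sigma_d+5\Sigma_b-8\Delta+\Omega\\
&\ge30d_N+\tfrac12\Sigma_d+\Sigma_b+\Omega\ \ge\ \tfrac12\|\zeta-\bar\zeta\|_1 .
\end{aligned}
$$
By (3), $\bar\zeta$ is the optimal plan. ∎

If $e_0=c_0=0$, Lemma 2 leaves the amount $\alpha:=\varepsilon^2/8=4^{-N}/2$ of catalyst. At this level the catalyst is kept and full effort is worthwhile.

**Lemma 3.** *Let $N\ge2$, $a_0=\alpha$ and $c_0=e_0=0$. Then the optimal plan has $a_1=\alpha$, $c_1=o_1=0$ and $w_0=1$.*

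**Proof.** The constraint $g\le h$ gives $a_k+c_k\le\alpha$. Hence $h_k\le\alpha$, $b_k\le\sqrt{2\alpha}=2^{-N}$ and $e_k\le(2^k-1)2^{-N}<1$. The bound $e_k\le1$ therefore follows from the other constraints.

By *planting $\Delta\ge0$ at step $j$* we mean adding $\Delta$ to $b_{j-1}$ and $2^{k-j}\Delta$ to $e_k$ for $j\le k\le N$. By (3), these changes contribute at most
$$\big(\tfrac{25}4+\tfrac54\,2^{N-j+1}-40\cdot2^{N-j}\big)\Delta\le-30\cdot2^{N-j}\Delta \tag{5}$$
to the objective. We now modify the optimal plan in three ways.

*(i) The other stock.* Replacing $o_1,\dots,o_N$ by zero is admissible. It lowers the objective by at least $\frac34\sum_{k\ge1}o_k$. Hence $o_1=0$.

*(ii) The catalyst.* Let $D:=\alpha-h_1=(\alpha-a_1)+c_2$, and set
$$a_1'=\alpha,\quad c_1'=c_2'=0,\quad a_2'=\min\{\alpha,\,a_2+c_2+D\},\quad b_1'=\sqrt{b_1^2+D},$$
where the increase of $b_1$ is planted at step 2. We check (1).

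- At $k=0$, we have $g_0'=h_0'=\alpha$, and neither has decreased.
- At $k=1$, we have $g_1'=a_2'\le\alpha=h_1'$ and $(b_1')^2\le(1+w_1)\alpha$. Moreover, $g_1'=\alpha$ or $g_1'\ge g_1+D$, and either case gives the last constraint.
- At $k=2$, if $N\ge3$, we have $g_2'=g_2+c_2$ and $h_2'\ge h_2+c_2$.

The entries $a_1,c_1,a_2,c_2$ change by at most $5D$ in total, which costs at most $\frac{25}4D$. The planted amount is $D/(b_1+b_1')\ge2^{N-1}D$ if $D>0$, which saves at least $60D$ by (5). Optimality forces $D=0$. Thus $a_1=\alpha$ and $c_1=0$.

*(iii) The effort.* Now $g_0=h_0=\alpha$. Set $w_0'=1$ and $(b_0')^2=b_0^2+(1-w_0)\alpha\le2\alpha$, and plant the increase at step 1. This is admissible, and the planted amount is at least $(1-w_0)2^{-N}/4$. By (3) and (5), the objective changes by at most $(\frac{13}4-\frac{15}4)(1-w_0)$. Hence $w_0=1$. ∎

**Proof of Theorem 1.** At $t=0$, Lemma 2 applies with $\bar b=0$. The state at $t=1$ therefore has $a\ge\varepsilon^2$, $c=0$ and no useful stock. Lemma 2 then applies with $\bar b=\varepsilon$, so the state at $t=2$ has $a=\alpha$, $c=0$ and no useful stock.

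By Lemma 3, these three properties persist and $w_t=1$ for all $t\ge2$. Since $y_2\ge-2$, it follows that $y_t\ge1$ for $t\ge4$. ∎

The closed loop thus reduces its catalyst to the level at which the horizon in use calls for full effort. At every later step it discards the seed that this effort produced.

### 3.2 A polyhedral time-varying game

A time-varying input matrix can take the place of the catalyst. The game $\mathcal G_2$ consists of agents 2 and 3, with the dynamics of agent 2 changed to
$$s^{1+}=2s^2+\rho_tb-d^1,\qquad s^{2+}=2s^1+\rho_tb-d^2,\qquad\rho_t\in[0,1].$$
We keep the bounds on states and inputs, replace (1) by $b\le w$, and use the potential (2) without the variables of agent 1.

Fix $n_0\ge2$. Let $n_1,n_2,\dots$ be integers not smaller than $n_0$, among which every such integer occurs infinitely often. Put $\rho_0=0$ and
$$\rho_t=2^{-n_j}\qquad\text{for } j!\le t<(j+1)!. \tag{6}$$

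**Theorem 2.** *The polyhedral game $\mathcal G_2$ with (6) satisfies Assumptions 1–4 with $z^*\equiv0$. For every $N\ge n_0$ and every initial state, including $x_0^*$, its closed loop satisfies*
$$\limsup_{K\to\infty}\frac1K\,\#\{t<K: y_t\ge1\}=1 .$$

**Proof.** Appendix A verifies the assumptions. Estimate (3) and step (i) of the proof of Lemma 3 hold for $\mathcal G_2$ from any state. Hence every plan made at a time $t\ge1$ has $e_0=0$.

Suppose that $t\ge1$ and $\rho_t=\dots=\rho_{t+N-1}=2^{-N}$. Then $e_{k+1}\le2e_k+2^{-N}$, so $e_k\le1$ is again automatic. In the optimal plan, raise $b_0$ and $w_0$ to $1$ and add $2^{k-1-N}(1-b_0)$ to $e_k$ for $1\le k\le N$. This is admissible. Since $1-w_0\le1-b_0$, the objective changes by at most
$$\big(\tfrac{25}4+\tfrac{13}4+\tfrac54-20\big)(1-b_0).$$
Therefore $b_0=w_0=1$.

Whenever $n_j=N$, we conclude that $y_t\ge1$ for $j!+2\le t\le(j+1)!-N$. Taking $K=(j+1)!$ along these $j$ proves the claim. ∎

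A large $n_0$ makes the time variation arbitrarily small, while the size of the deviation stays the same.

## 4 Verification of Closed-Loop Stability for Periodic Polyhedral Games

We now show that every counterexample of this kind needs curved constraints or aperiodic data.

**Theorem 3.** *Let the game be polyhedral, with $T$-periodic data and $Q_t,R_t\succ0$. Suppose that an admissible $T$-periodic trajectory exists, and let $z^*$ be the one with the least potential per period. The following are equivalent.*

*(a) From each $x\in\mathbb X$ at each time, some admissible trajectory satisfies $x_t-x_t^*\to0$.*

*(b) The trajectory $z^*$ is cheaply reachable.*

*(c) The RHG is practically stable with respect to $x^*$.*

Assumptions 2, 3 and 5 are not required. The main implication is (a)⇒(c), and we prove it by letting $N\to\infty$. A limit of optimal plans is optimal on finite intervals, but this is weaker than infinite-horizon optimality (cf. Halkin 1974): the plan might pay to preserve a vanishing stock for the end of the horizon. We show that a long closed-loop past, scaled down, provides a way to preserve such a stock at negligible cost.

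### 4.1 Rotated problem, blocks and faces

Extend the data periodically to $t\in\mathbb Z$. The problem defining $z^*$ has affine constraints, so it has $T$-periodic multipliers $\lambda_t$ for the dynamics. As in Diehl, Amrit & Rawlings (2011), we rotate the potential:
$$
\begin{aligned}
\ell_t(z)&:=p_t(z)-p_t(z_t^*)+\lambda_t^\top(x-x_t^*)-\lambda_{t+1}^\top(A_tx+B_tu-x^*_{t+1})\\
&\phantom{:}=(z-z_t^*)^\top H_t(z-z_t^*)+\mu_t^\top(z-z^*_t).
\end{aligned}
$$
Here $H_t=\operatorname{blkdiag}(Q_t,R_t)$, and the optimality conditions state that the last term is non-negative on $\mathbb X\times\mathbb U$.

Up to a term independent of the plan, the objective of $(\mathscr P_N)$ is $\sum_k\ell_{t+k}$ plus the bounded terminal term $\lambda_{t+N}^\top(x_{N|t}-x^*_{t+N})$. Let $W_N(x,t)$ be the minimum of this expression. It is convex in $x$.

Let $W(x,t)$ be the infimum of $\sum_{k\ge t}\ell_k$ over admissible trajectories from $x$. When finite, it is attained, by compactness and Fatou's lemma. From now on, *cost* means the sum of the $\ell_k$. We assume (a) until Section 4.3.

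Let $f$ be the number of non-empty faces of $\mathbb X$, put $P:=f!\,T$, and fix a time $t$. Let $Z$ be the polytope of deviations from $z^*$ of admissible $P$-step trajectories starting at time $t$, and let $Y:=\mathbb X-x_t^*$. Both polytopes contain the origin. The cones
$$\mathcal D:=\mathbb R_+Z,\qquad \mathcal C:=\mathbb R_+Y=\{v:\sigma_i(v)\ge0,\ i=1,\dots,J\}$$
are therefore polyhedral, with linear functions $\sigma_i$. There is $r>0$ such that their elements of norm at most $r$ lie in $Z$ and $Y$, respectively.

We call $\xi\in\mathcal D$ a *block*. Its initial and final states $\xi^-,\xi^+\in\mathcal C$ depend linearly on $\xi$. Its cost is
$$\ell(\xi)=\xi^\top H\xi+\mu(\xi),$$
where $H\succ0$ and $\mu$ is linear and non-negative on $\mathcal D$.

A *path* is a sequence of blocks with $\xi_k^+=\xi^-_{k+1}$. It is admissible if all its blocks lie in $Z$. Paths can be added and multiplied by non-negative numbers. The cost of a sum of three paths is at most three times the sum of their costs. The letter $C$ denotes constants that may change from line to line.

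**Lemma 4.** *Each $v\in\mathcal C$ is the initial state of an infinite path $\pi(v)$ with $\sum_k\|\pi_k(v)\|\le C\|v\|$, which is admissible if $v\in Y$. Consequently, $W(x,t)\le C\|x-x_t^*\|$ and $|W_N(x,t)|\le C$ for all $x\in\mathbb X$, $t$ and $N$.*

**Proof.** By (a), all vertices of $Y$ can be steered to norm at most $r/2$ in a common number of blocks. By convexity, so can all points of $Y$. The state reached lies in $\frac12Y$. Repeating the construction at the scales $\frac12,\frac14,\dots$ gives admissible paths with $\sum_k\|\xi_k\|\le C$ from all of $Y$.

Use these paths if $v\in Y$ and $\|v\|\ge r$. For any other $v\ne0$, multiply the path from $rv/\|v\|\in Y$ by $\|v\|/r$. The bounds on $W$ and $W_N$ follow, and they are uniform in $t$ by periodicity. ∎

For a face $F$ of $\mathbb X$, let $\psi(F)$ be the smallest face containing every state reachable at time $t+T$ from $F$ at time $t$. The map $\psi$ is a monotone self-map of a set with $f$ elements. Hence $\Psi:=\psi^{f!}$ is monotone and satisfies $\Psi\circ\Psi=\Psi$. Every state reachable from $F$ in $P$ steps lies in $\Psi(F)$.

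Write $F_x$ for the face whose relative interior contains $x$.

**Definition 2 (Sustained state).** A state $x$ is *sustained* at time $t$ if some admissible trajectory on $(-\infty,t]$ ends in $x$ and has $x_{t-jP}\in\Psi(F_x)$ for all $j\ge0$.

**Lemma 5.**

*(i) From each $x\in\mathbb X$, some point of $\operatorname{ri}\Psi(F_x)$ is reachable in $P$ steps.*

*(ii) The state $x_t^*$ is sustained. On any admissible trajectory on $(-\infty,\tau]$, the state $x_t$ is sustained for all sufficiently negative $t$.*

**Proof.** (i) The set reachable from $F_x$ in $T$ steps is convex, so it meets $\operatorname{ri}\psi(F_x)$. Take a trajectory from some $x'\in F_x$ to such a point. Since $x\in\operatorname{ri}F_x$, we can write $x=\theta x'+(1-\theta)x''$ with $x''\in F_x$ and $\theta\in(0,1)$. Combining the chosen trajectory with any admissible one from $x''$ steers $x$ into $\operatorname{ri}\psi(F_x)$. Repeat this $f!$ times.

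(ii) For $x_t^*$, use the periodic trajectory. In general, put $G_j:=\Psi(F_{x_{t-jP}})$. Then $x_{t-jP}\in G_{j+1}$, and hence $G_j\subseteq\Psi(G_{j+1})=G_{j+1}$. This chain of faces is constant from some $j_0$ on, so $x_{t-jP}$ is sustained for $j\ge j_0$. Apply this argument to each residue of $t$ modulo $P$. ∎

### 4.2 Optimality of limit plans

A *limit plan* at $(x,t)$ is a pointwise limit of optimal plans at $(x^i,t)$ with horizons $N_i\to\infty$ and $x^i\to x$.

We use the error bound of Hoffman (1952). For a fixed consistent finite system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times the total violation at that point.

**Proposition 1.** *If $x$ is sustained at time $t$, every limit plan at $(x,t)$ has cost $W(x,t)$.*

**Proof.** Write the optimal plans as paths $\xi^i$ and their limit as $\xi$, with states $v_k:=\xi_k^-$. By Lemma 4 and Fatou's lemma, $\xi$ has finite cost. In particular, $v_k\to0$.

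*Step 1: a comparison inequality.* Let $\xi'$ be an admissible path of $k$ blocks from $v_0$ to $v_k+\chi$, where $\chi\in\mathcal C$ and $\|v_k\|,\|\chi\|<r/2$. We claim that
$$\sum_{j<k}\ell(\xi_j)\le\sum_{j<k}\ell(\xi_j')+C\|\chi\|, \tag{7}$$
with $C$ independent of $k$.

For $j<k$ and large $i$, the block $\xi^i_j+\frac12(\xi_j'-\xi_j)$ lies in $Z$. Indeed, an inequality of $Z$ that is active at $\xi_j$ cannot be violated by moving in the direction $\xi_j'-\xi_j$. Each of the finitely many other inequalities is strict at the limit $\frac12(\xi_j+\xi'_j)$. These blocks form a path from the initial state of $\xi^i$ to $v^i_k+\chi/2$, where $v_k^i:=(\xi_k^i)^-$.

The remaining optimal value $U_i(v):=W_{N_i-kP}(x_t^*+v,t+kP)$ is convex and uniformly bounded on $Y$. If $\chi\neq0$, put $\gamma:=\|\chi\|/r$. For large $i$, the point $v_k^i+\chi/(2\gamma)$ lies in $\mathcal C$ and has norm at most $r$, so it lies in $Y$. Convexity gives
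$$U_i(v_k^i+\chi/2)-U_i(v_k^i)\le\gamma\big[U_i(v_k^i+\chi/(2\gamma))-U_i(v_k^i)\big]\le C\|\chi\| .$$
The final bound is trivial if $\chi=0$. By optimality of $\xi^i$, we obtain in the limit
$$\sum_{j<k}\ell(\xi_j)\le\sum_{j<k}\ell\big(\tfrac12(\xi_j+\xi_j')\big)+C\|\chi\|.$$
Convexity of $\ell$ now yields (7).

*Step 2: using the past.* Let $F:=\Psi(F_x)-x_t^*$, and let $I$ be the set of indices $i$ for which $\sigma_i$ does not vanish identically on $F$. Then $\sigma_i>0$ on $\operatorname{ri}F$ for $i\in I$. Since $x$ is sustained and $\Psi$ is idempotent, every admissible path from $v_0$ has all its states in $F$.

For $n\ge1$, take the last $n-1$ blocks of the past in Definition 2. Append one fixed block leading from $v_0$ into $\operatorname{ri}F$, which exists by Lemma 5(i). Multiplying by a constant independent of $n$ gives a path $\phi^n$ of $n$ blocks with three properties:

- its blocks are bounded uniformly in $n$;
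- its initial state has $\sigma_i=0$ for $i\notin I$;
- its final state has $\sigma_i\ge1$ for $i\in I$.

*Step 3: a nearly optimal start.* Fix a small $\eta>0$. An infinite path from $v_0$ with cost $W(x,t)$ has a state of norm at most $\eta/2$ after some number $k_0\ge1$ of blocks. By Lemma 5(i), another admissible path of $k_0$ blocks leads from $v_0$ into $\operatorname{ri}F$.

Combine the two with a small positive weight on the second. This gives an admissible path of $k_0$ blocks with cost at most $W(x,t)+\eta$. It ends in a state $\hat v\in\operatorname{ri}F$ with $\|\hat v\|\le\eta$.

*Step 4: averaging the tail.* For $K>k_0$, put
$$\bar\xi:=\frac1K\sum_{j=K}^{2K-1}\xi_j,\qquad \epsilon_K:=\|v_K\|+\|v_{2K}\|+\sum_{j\ge K}\mu(\xi_j).$$
Since $\xi$ has finite cost, $\epsilon_K\to0$ and $K\|\bar\xi\|^2\le\sum_{j\ge K}\|\xi_j\|^2\to0$. Consider the linear system
$$\nu\in\mathcal D,\qquad\nu^+=\nu^-,\qquad\mu(\nu)=0,\qquad\sigma_i(\nu^-)=0\quad(i\notin I).$$
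It is solved by $\nu=0$, and $\bar\xi$ violates it by at most $C\epsilon_K/K$. Hoffman's bound gives a solution $\nu$ with $\|\nu-\bar\xi\|\le C\epsilon_K/K$. In particular, $K\|\nu\|^2\to0$.

Consider the sum of the ratios $\sigma_i(v_k)/\sigma_i(\bar\xi^-)$ over the indices with positive denominator. Its average over $K\le k<2K$ is at most $J$. For the other indices, $\sigma_i(v_k)$ vanishes throughout this range. Hence some $k$ in the range satisfies $\sigma_i(v_k)\le J\sigma_i(\bar\xi^-)$ for all $i$. For this $k$ and $\gamma_K:=C\epsilon_K/K$,
$$\sigma_i(v_k)\le J\sigma_i(\nu^-)+\gamma_K\quad(i\in I),\qquad\sigma_i(v_k)=0\quad(i\notin I). \tag{8}$$

*Step 5: the competing path.* Let $\phi:=\phi^{k-k_0}$ and
$$v':=\hat v-J\nu^--\gamma_K\phi_0^- .$$
The subtracted terms tend to zero and have $\sigma_i=0$ for $i\notin I$. Since $\sigma_i(\hat v)>0$ for $i\in I$, we have $v'\in\mathcal C$ and $\|v'\|\le2\eta$ for large $K$.

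Continue the path of Step 3 for $k-k_0\le2K$ blocks by the sum of three paths: the constant path $J\nu$, the path $\gamma_K\phi$, and $\pi(v')$. As $K\to\infty$, their costs are at most
$$CK\|\nu\|^2=o(1),\qquad CK\gamma_K=o(1),\qquad C\eta,$$
respectively. The first bound uses $\mu(\nu)=0$. The blocks of the sum have norm at most $C\eta+o(1)$, so they are admissible for small $\eta$ and large $K$.

By (8) and Step 2, the final state is $v_k+\chi$ with $\chi\in\mathcal C$. Moreover, $\|\chi\|\le C\eta+o(1)$. Inequality (7) therefore gives
$$\sum_{j<k}\ell(\xi_j)\le W(x,t)+C\eta+o(1),$$
where $C$ does not depend on $\eta$. Let $K\to\infty$ and then $\eta\to0$. ∎

### 4.3 Proof of Theorem 3

Lemma 4 gives (a)⇒(b). Under (b), the optimal plans have uniformly bounded cost. A limit plan then has finite cost and converges to $z^*$, which proves (a).

Under (c), apply the RHG with horizons $j=1,2,\dots$ in turn. Use horizon $j$ for at least one step, until the error is at most $\delta_j+1/j$. By Definition 1, the resulting trajectory converges to $x^*$, which again proves (a).

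It remains to prove (a)⇒(c). Feasibility follows from (a). For $\varrho\ge0$, let $\omega(\varrho)$ be the supremum of $\|x_t-x_t^*\|$ over all closed loops and all $t\ge t_0$ with
$$N\ge\varrho,\qquad\max\{t-t_0,\ 1/\|x_{t_0}-x^*_{t_0}\|\}\ge\varrho .$$
The function $\omega$ is bounded and non-increasing. We claim that it tends to zero.

Suppose not. Then there are closed loops with $\varrho\to\infty$ whose final errors stay above a positive constant. After shifting by multiples of $T$ and passing to a subsequence, they share a final time $\tau$. We may also assume that the closed loops and their plans converge pointwise. The limit has $x_\tau\ne x_\tau^*$, and each of its inputs is the first input of a limit plan. It either starts on $x^*$ at a finite time or is defined on $(-\infty,\tau]$.

In the second case, Lemma 5(ii) and Proposition 1 give $t_1<\tau$ such that
$$W(x_t,t)=\ell_t(z_t)+W(x_{t+1},t+1)\qquad(t\le t_1).$$
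Since $W$ is bounded, $\sum_{t\le t_1}\ell_t(z_t)<\infty$. Thus $x_t-x^*_t\to0$ as $t\to-\infty$, and Lemma 4 gives $W(x_t,t)\to0$. The displayed identity then forces $\ell_t(z_t)=0$ for $t\le t_1$, so $x_{t_1}=x_{t_1}^*$.

In both cases the limit meets $x^*$ no later than $\tau$. The state $x_t^*$ is sustained and $W(x_t^*,t)=0$. By Proposition 1, its only limit plan is $z^*$. Induction gives $x_\tau=x_\tau^*$, a contradiction.

Finally, write $r_0:=\|x_{t_0}-x_{t_0}^*\|$ and set $\omega(\infty):=0$. By the definition of $\omega$,
$$\|x_t-x_t^*\|\le\omega\big(\min\{N,\max\{t-t_0,1/r_0\}\}\big)\le\max\Big\{\omega(N),\ \sqrt{\omega(1/r_0)\,\omega(t-t_0)}\Big\}.$$
The square root is bounded by a $\mathcal{KL}$ function of $(r_0,t-t_0)$. This proves (c) with $\delta_N=\omega(N)$. ∎

## 5 Case Study

Consider $\mathcal G_2$ with a constant coefficient $\rho_t\equiv\rho$. By Appendix A and Theorem 3, it is practically stable for every $\rho\in[0,1]$.

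For $\rho=0$ we have $V_N(0,t)=0$. Let $x$ have the useful stock $2^{-N}$ and no other non-zero entry. Letting this stock grow shows that $V_N(x,t)\le-30$ for $N\ge3$, although $\|x\|=2^{-N}$. The continuity of the value functions required by Grüne & Pirkelmann (2020) therefore fails. Theorem 3 thus covers games to which their stability theorem does not apply.

For $\rho=2^{-n}$ with $n\ge2$, the proof of Theorem 2 shows that the horizon $N=n$ gives $w_t=1$ for all $t\ge1$. The bounds on the data, the multipliers and the constant $E$ are uniform in $n$. Hence these quantities alone cannot bound the horizon needed in Theorem 3.

## 6 Conclusion

Local controllability cannot be removed from the stability result of Erdin, Hall & Faulwasser (2026), even for constant data. Strong convexity, strict dissipativity and cheap reachability allow the closed loop to stay away from the optimum, from every interior state and for all long horizons. For periodic polyhedral games, asymptotic reachability of the optimal periodic trajectory is both necessary and sufficient for its practical stability. Theorems 1 and 2 show that neither polyhedrality nor periodicity can be deleted from this statement.

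Theorem 3 gives no rate in $N$. We also leave open the case of polyhedral constraints and periodic dynamics with aperiodic costs.

## Appendix A. Proof of Lemma 1

The following arguments apply to $\mathcal G_1$, and also to $\mathcal G_2$ for any sequence $\rho_t\in[0,1]$. Put $\ell:=m(x)+6b+3w+\|z\|^2/100$, so that $p=\ell+\Phi(x^+)-\Phi(x)$.

*Assumption 1.* Take any admissible trajectory. If $\sum_t\ell(z_t)=\infty$, then $\sum_tp(z_t)=\infty$ because $\Phi$ is bounded. Otherwise $x_t\to0$, and $\Phi(x_0)\le m(x_0)$ gives
$$\sum_tp(z_t)=\sum_t\ell(z_t)-\Phi(x_0)\ge\frac1{100}\sum_t\|z_t\|^2 .$$
Hence $z^*\equiv0$ is the unique optimum, whether the initial state is fixed at zero or left free.

*Assumption 2.* The matrix $A$ is constant and invertible. The state constraints are affine and the input constraints are polynomial. Take the cost multiplier $1$. Assign the multiplier $1$ to each lower state bound active at the origin, $6$ to $b\ge0$, $3$ to $w\ge0$, and zero to all other constraints.

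These multipliers cancel $\nabla\ell(0)$, so the minimum principle holds with the constant costate $-\nabla\Phi$. Erdin, Hall & Faulwasser (2026) express the state constraints through the successor state. In their convention the costate is $-\nabla\Phi-A^{-\top}\nabla m$, which is also constant.

*Assumption 3.* For $\mathcal G_1$, take
$$a=h=s^1=s^2=b=w=\tfrac12,\quad c=-g=\tfrac14,\quad d^1=d^2=\tfrac32,\quad y=-1 .$$
For $\mathcal G_2$, take $s^1=s^2=w=\frac12$, $b=\frac14$, $d^1=d^2=1+\rho_t/4$ and $y=-1$. In both cases all inequalities are strict and the successor state is zero.

*Assumption 4.* Apply $b=w=0$, $d^1=2s^2$ and $d^2=2s^1$, and in $\mathcal G_1$ also $g=0$ and $h=a$. These inputs are admissible. After two steps all states except $y$ vanish, and $y$ halves at every step. The accumulated potential is therefore bounded uniformly in the initial state, the initial time and $N$. ∎
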